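\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bx}{{\bm x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hM}{\widehat{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\reg}{reg}

\title{\textbf{Minimax Rates for Metric Learning in an RKHS\\ for Every Spectrum and Every Schatten Norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
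Kernelized metric learning fits a positive operator on a reproducing kernel Hilbert space (RKHS) to comparisons among triples of items. For features of norm at most $B$ and operators of Schatten $2$-norm at most $\lambda$, Tatli, Chen, Mason, Nowak and Vinayak bounded the excess risk after $N$ comparisons by $O(\lambda B^2/\sqrt N)$, and they gave a similar bound for the Schatten $1$-norm. We replace these bounds by the minimax rate for Lipschitz losses. The rate is an explicit function of the eigenvalues of the feature covariance. Our upper and lower bounds agree up to a universal constant for every eigenvalue sequence, every sample size and every Schatten exponent $1\le p\le\infty$. The rate is attained by a finite dimensional convex program that needs no knowledge of the covariance. Empirical risk minimization does not always attain it: for $p=2$ its excess risk can be of order $N^{-1/2}$ on problems where ours is $O(N^{-3/4})$.
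\end{abstract}

\section{Introduction}
People find it easier to compare similarities than to score them. For this reason, distances between images, products or stimuli are often learned from triplet comparisons, in which a respondent sees an item $\bx_h$ and picks the closer of two candidates $\bx_i$ and $\bx_j$. Each answer costs human effort, so it matters how many answers are needed.

A flexible model first sends the items into an RKHS $\cH$ through a feature map $\phi$, and then measures squared distances by
\[
\|L\phi(\bx)-L\phi(\bx')\|^2=\langle \phi(\bx)-\phi(\bx'),\,M(\phi(\bx)-\phi(\bx'))\rangle,\qquad M=L^\dagger L .
\]
Tatli et al.\ \cite{tatli} analyzed empirical risk minimization (ERM) in this model. Suppose that $\|\phi\|\le B$, that the loss is $\alpha$-Lipschitz, and that $M$ ranges over the Schatten $2$-ball of radius $\lambda$. Their Theorem~1 states that, with probability $1-\delta$, the excess risk after $N$ comparisons is
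\begin{equation}\label{eq:old}
O\Big(\alpha\lambda B^2\sqrt{\log(2/\delta)/N}\Big).
\end{equation}
Their Theorem~2 treats the Schatten $1$-ball, with $\log(N/\delta)$ in place of $\log(2/\delta)$.

The kernel and the items enter \eqref{eq:old} only through $B$. We show that the difficulty of the problem is governed by the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of the covariance of $\phi(\bx)$. For the Schatten $p$-ball with a fixed $p>1$, and $1/p+1/q=1$, the minimax excess risk is of order
\begin{equation}\label{eq:simple}
\alpha\lambda\Big(\sum_{j\ge1}\min\big\{\sigma_j,\;B\sqrt{\sigma_j/N}\big\}^q\Big)^{1/q}.
\end{equation}
Each direction can be learned, at a cost of $B\sqrt{\sigma_j/N}$, or ignored, at a cost of $\sigma_j$. Logarithmic factors appear as $p$ approaches $1$, and we determine these as well.

\textbf{Our Contributions:}
\begin{itemize}
\item We prove a spectrum dependent excess risk bound for all $p\in[1,\infty]$, with no assumption beyond those of \cite{tatli} (Theorem~\ref{thm:upper}). Up to a constant, it is never larger than either of their bounds, and it can be smaller by a power of the dimension or of $N$.
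\item We prove a matching lower bound for every spectrum, $p$ and $N$ (Theorem~\ref{thm:lower}). The two bounds differ by a universal constant. The dependence on $\delta$ also matches over a wide range.
\item We sharpen the guarantee for ERM itself, and we show that ERM can miss the optimal rate by a factor $N^{1/4}$ (Proposition~\ref{prop:erm}).
\end{itemize}

\subsection{Related Works}
Apart from \cite{tatli}, the closest work is that of Mason, Jain and Nowak \cite{mason}, who treat $p=1$ for a fixed set of items in $\mathbb R^d$. In our notation their leading term is $\alpha\lambda B\sqrt{\sigma_1\log(d)/N}$. For one choice of items they prove a lower bound without the logarithm. In a Hilbert space, known matrix inequalities \cite{oliveira,minsker} allow $d$ to be replaced by $N$ or by an effective rank, as Maurer and Pontil \cite{mp} did for multitask learning. Appendix~\ref{app:discussion} compares these bounds with ours.

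For labeled pairs, Maurer \cite{maurer} gave dimension-free bounds in a Hilbert space. Later bounds depend on a matrix norm \cite{cao,verma} or on the stable dimension of the data \cite{palias}. Worst-case rates for Schatten classes have been studied in operator regression \cite{tabaghi,raman}, where the change of exponent at $p=2$ already appears. Another line of work learns a free embedding of finitely many items from triplets, and its optimal sample size grows with the number of items \cite{alon,arvanitakis}. None of these works determines the minimax risk as a function of the spectrum.

Our method uses several known ideas. Selecting a subspace from the data before minimizing a convex loss is the principle of the kernel projection machine \cite{bz} and of Nystr\"om methods \cite{dellavecchia}. Weights $\sqrt{\log j}$ and blocks of doubly exponential size come from the dimension-free theory of random matrices \cite{vh,lvhy}. We combine these blocks with decoupling and an almost orthogonality argument of Cotlar--Stein type. Compressing a matrix Chernoff bound to reach interior eigenvalues follows \cite{gittens}. The lower bounds use standard testing inequalities \cite{tsybakov}.

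\section{Problem Setting}
Let $\cH$ be a separable real Hilbert space, which we may enlarge to be infinite dimensional, and assume $\|\phi(\bx)\|\le B$ for all $\bx$. A triplet $t=(\bx_h,\bx_i,\bx_j)$ consists of three independent items from an unknown distribution. Its label $y_t\in\{\pm1\}$ has an arbitrary conditional law given $t$. We observe a set $\cS$ of $N\ge2$ independent labeled triplets. With $\phi_h=\phi(\bx_h)$ and so on, put
\[
a_t=\frac{\phi_h-\phi_i}{2B},\qquad b_t=\frac{\phi_h-\phi_j}{2B},\qquad
f_M(t)=4B^2\big(\langle a_t,Ma_t\rangle-\langle b_t,Mb_t\rangle\big).
\]
For $M=L^\dagger L$, the number $f_M(t)$ is the difference of the two squared distances being compared. If $\Sigma$ is the covariance operator of $\phi(\bx)$, then $a_t$ and $b_t$ have the same law, and
\begin{equation}\label{eq:moment}
\|a_t\|\le1,\qquad \E\,a_t\otimes a_t=\Sigma/(2B^2),\qquad \tr\Sigma\le B^2 .
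\end{equation}

We write $\|\cdot\|_r$ for the $\ell_r$ norm of a sequence and for the Schatten $r$-norm of an operator, and $\|T\|=\|T\|_\infty$. The norm $\|T\|_{(k,r)}$ is the $\ell_r$ norm of the $k$ largest singular values. For self-adjoint $T$, $\mu_j(T)$ is the $j$th largest eigenvalue and $T_+$ is the positive part. Projections are orthogonal. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

Fix conjugate exponents $p,q\in[1,\infty]$, a radius $\lambda>0$, and a convex $\alpha$-Lipschitz loss $\ell$. The model class, the risk and the excess risk are
\[
\cM=\{M\succeq0:\|M\|_p\le\lambda\},\qquad R(M)=\E\,\ell(y_tf_M(t)),\qquad \cE(M)=R(M)-\inf_{M'\in\cM}R(M').
\]
A \emph{spectrum} is a sequence $\sigma_1\ge\sigma_2\ge\dots\ge0$ with $\sum_j\sigma_j\le B^2$. Let $\mathcal D(\sigma)$ be the set of distributions of $(t,y_t)$ as above with $\mu_j(\Sigma)\le\sigma_j$ for all $j$. Every distribution lies in such a set, since we can take $\sigma_j=\mu_j(\Sigma)$. We address three questions.
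\begin{enumerate}
\item How small can the excess risk be made, uniformly over $\mathcal D(\sigma)$?
\item Does ERM reach this level?
\item Can it be reached by convex optimization when $\sigma$ is unknown?
\end{enumerate}
Section~\ref{sec:main} gives the statistical answers, and Section~\ref{sec:practical} treats computation.

\section{Minimax Kernelized Metric Learning}\label{sec:main}
The estimator of \cite{tatli} is a solution of
\begin{equation}\label{P1}\tag{P1}
\min_{M\in\cM}\ \sum_{t\in\cS}\ell(y_tf_M(t)).
\end{equation}
It may spend most of its norm on directions that occur in the sample once and are unlikely to occur again. We change the objective to remove the reward for doing so.

\subsection{Theoretical Guarantees}
Define the weights
\[
\beta_j=\min\{q,\log(ej)\},\qquad j\ge1 .
\]
Take disjoint subsets $\cS_1,\cS_2$ of $\cS$, each of size $n=\lfloor N/2\rfloor$. From the first, compute
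\[
A=\sum_{t\in\cS_1}a_t\otimes a_t,\qquad \widehat m=\#\{j:\mu_j(A)>256\,\beta_j\}.
\]
Let $\hP$ project onto the $\widehat m$ leading eigenvectors of $A$, and let $\hQ=I-\hP$. Our estimator $\hM$ is any (measurably chosen) solution of
\begin{equation}\label{P2}\tag{P2}
\min_{M\in\cM}\ \sum_{t\in\cS_2}\ell\big(y_tf_{M-\hQ M\hQ}(t)\big).
\end{equation}

\begin{remark}
Only the block $\hQ M\hQ$ is removed from the objective, and the cross terms $\hP M\hQ$ are still fitted. The output is $\hM$ itself. It belongs to $\cM$, so it defines a metric through $\widehat L=\hM^{1/2}$.
\end{remark}

The rate is easiest to state in terms of $s_j=N\sigma_j/B^2$, which can be read as the number of times the sample visits direction $j$. Set
\[
w_j=\min\big\{s_j,\sqrt{\beta_js_j}\big\},\qquad W=\|w\|_q,\qquad
\kappa=\max\Big\{1,\ \sup_{j:\,s_j>0}\frac{\log(ej)}{\log\big(e+\log(ej)/s_j\big)}\Big\},
\]
and
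\begin{equation}\label{eq:Psi}
\Psi=W+\min\{s_1,q,\kappa\}.
\end{equation}
Finally, define $\nu\in[1,\infty]$ by $1/\nu=\max\{0,1-2/p\}$. In particular, $\|s\|_\nu=s_1$ when $p\le2$.

\begin{theorem}\label{thm:upper}
Let $p\in[1,\infty]$, let $\sigma$ be a spectrum, and let $0<\delta\le1/2$. For every distribution in $\mathcal D(\sigma)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\cE(\hM)\le C\,\frac{\alpha\lambda B^2}{N}\Big(\Psi+\sqrt{\|s\|_\nu\log(1/\delta)}+\log(1/\delta)\Big).
\end{equation}
Moreover, $\E\,\cE(\hM)\le C\alpha\lambda B^2\Psi/N$.
\end{theorem}

The next theorem shows that no learner has a better guarantee. A learner is any possibly randomized map from samples to $\cM$. It may depend on $\sigma$ and $\delta$.

\begin{theorem}\label{thm:lower}
Consider the linear kernel on the ball of radius $B$ in $\ell_2$, and the hinge loss $\ell(z)=\alpha\max\{\tau-z,0\}$ with $\tau\ge4\lambda B^2$. Fix any $p\in[1,\infty]$, any spectrum $\sigma$, any $N$ and any learner $\widetilde M$.
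\begin{enumerate}
\item[(a)] For some distribution in $\mathcal D(\sigma)$, we have $\cE(\widetilde M)\ge c\,\alpha\lambda B^2\Psi/N$ with probability at least $1/16$.
\item[(b)] If $e^{-s_1}\le\delta\le1/16$, then for some distribution in $\mathcal D(\sigma)$, with probability at least $\delta$,
\[
\cE(\widetilde M)\ge c\,\frac{\alpha\lambda B^2}{N}\Big(\Psi+\sqrt{\|s\|_\nu\log(1/\delta)}+\log(1/\delta)\Big).
\]
\item[(c)] If all $\sigma_j$ are positive, the distributions in (a) and (b) can be chosen so that some $M^\circ\in\cM$ satisfies $\Pr(y_t=\operatorname{sign}f_{M^\circ}(t)\mid t)\ge2/3$ almost surely.
\end{enumerate}
All of these distributions are supported on finite dimensional subspaces.
\end{theorem}

In the setting of Theorem~\ref{thm:lower} we therefore have, with universal constants,
\[
\inf_{\widetilde M}\ \sup_{\mathcal D(\sigma)}\ \E\,\cE(\widetilde M)\ \asymp\ \frac{\alpha\lambda B^2}{N}\,\Psi .
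\]
Part (c) shows that the lower bound survives the modeling assumption of \cite{tatli}, namely that some metric predicts each answer better than chance.

For $q<\infty$ we have $1\le\beta_j\le q$ and $\min\{s_1,q\}\le q\,w_1$, which gives the simple form \eqref{eq:simple}. The second term of \eqref{eq:Psi} matters only when $p$ is close to $1$. It accounts for an informative direction hiding among many rare ones, some of which are visited often by chance. Maximizing over spectra gives the distribution-free rate.

\begin{corollary}\label{cor:worst}
For all $p\in[1,\infty]$, we have $\kappa\le3\log(eN)$ and $\sup_\sigma\Psi/N\asymp N^{-1/\max\{p,2\}}$.
\end{corollary}

Since $\cE\le8\alpha\lambda B^2$ always holds, Theorem~\ref{thm:upper} yields \eqref{eq:old} for every $p\le2$. We next turn to ERM.

\begin{prop}\label{prop:erm}
(a) Every solution of \eqref{P1} satisfies \eqref{eq:upper} with $\Psi$ replaced by $W+\beta_NN^{1/q}$.

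(b) Let $p=2$, and take the kernel and loss of Theorem~\ref{thm:lower}. For each large $N$ there is a distribution under which $\E\,\cE(\hM)\le C\alpha\lambda B^2N^{-3/4}$, while, with probability tending to one, every solution of \eqref{P1} has excess risk at least $c\,\alpha\lambda B^2N^{-1/2}$.
\end{prop}

For $p=1$, ERM is thus optimal up to an additive term of order $\alpha\lambda B^2\log(N)/N$. For $p=2$, no analysis of ERM can give Theorem~\ref{thm:upper}.

\subsection{Sums of Rank-One Operators}
A direct use of the matrix Bernstein inequality would lose logarithmic factors. We use the following two estimates. Throughout, $\epsilon_t$ are independent uniform signs.

\begin{lemma}\label{lem:signs}
Let $z_1,\dots,z_n\in\cH$ be fixed vectors of norm at most $1$. Put $A=\sum_tz_t\otimes z_t$ and $X=\sum_t\epsilon_tz_t\otimes z_t$. For every fixed projection $\Pi$ of rank at most $k$,
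\[
\E\|\Pi X\|_q\le C\,\Big\|\Big(\sqrt{\beta_j\mu_j(A)}\Big)_{j\le k}\Big\|_q .
\]
\end{lemma}

\begin{lemma}\label{lem:eigs}
Let $z_1,\dots,z_n\in\cH$ be independent random vectors of norm at most $1$. Put $A=\sum_tz_t\otimes z_t$ and $S=\E A$. For all integers $k\ge1$ and all $1\le r<\infty$,
\[
\E\|A\|_{(k,r)}\le16\big(\|S\|_r+rk^{1/r}\big).
\]
\end{lemma}

Lemma~\ref{lem:signs} bounds the cost of fitting $k$ directions. Lemma~\ref{lem:eigs} shows that few rare directions pass the threshold defining $\widehat m$, however many of them there are. All proofs are in Appendix~\ref{app:proofs}.

\section{Practical Implementation}\label{sec:practical}
As in \cite{tatli,chat}, the optimization reduces to the span $\mathcal V$ of the $3N$ observed features. Let $d=\dim\mathcal V$. Factor the kernel matrix of the observed items as $\bm\Phi^T\bm\Phi$ with $\bm\Phi\in\mathbb R^{d\times3N}$. The columns of $\bm\Phi$ are the coordinates of the features in an orthonormal basis of $\mathcal V$. They give the coordinates $\mathbf a_t,\mathbf b_t$ of $a_t,b_t$, and one eigendecomposition gives the matrix $\mathbf Q$ of $\hQ$ on $\mathcal V$. With $\mathbf K_t=4B^2(\mathbf a_t\mathbf a_t^T-\mathbf b_t\mathbf b_t^T)$, we solve
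\begin{equation}\label{P3}\tag{P3}
\min_{\mathbf M\succeq0,\ \|\mathbf M\|_p\le\lambda}\ \sum_{t\in\cS_2}\ell\Big(y_t\tr\big[\mathbf M(\mathbf K_t-\mathbf Q\mathbf K_t\mathbf Q)\big]\Big).
\end{equation}
This is a convex program over a compact set of $d\times d$ matrices.

Any solution of \eqref{P3}, extended by zero on $\mathcal V^\perp$, solves \eqref{P2}. Indeed, the range of $\hP$ lies in $\mathcal V$, so $a_t,b_t,\hQ a_t,\hQ b_t\in\mathcal V$. Compressing $M$ to $\mathcal V$ therefore preserves the objective and positivity, and it does not increase $\|M\|_p$. The size and the constraints of \eqref{P3} are no larger than for ERM.

\section{Examples}
We evaluate the rate in three cases.

\textbf{Isotropic Features:} Let $\sigma_j=B^2/d$ for $j\le d$, and let $N\ge d\log(ed)$. Then $w_j=\sqrt{\beta_jN/d}$ for $j\le d$, and $\min\{q,\kappa\}\le\beta_d\le W$. The minimax excess risk is of order
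\[
\alpha\lambda B^2\,d^{1/2-1/p}\sqrt{\min\{q,\log(ed)\}/N}.
\]
For $p=1$ this is smaller than \eqref{eq:old} by a factor $\sqrt{d/\log(ed)}$, and the logarithm is necessary.

\textbf{Polynomial Decay:} Let $\sigma_j\asymp B^2j^{-a}$ with $a>1$. Split the sum defining $W$ at $j\approx N^{1/a}$. With constants depending on $a$ and $p$,
\[
\frac{\Psi}{N}\asymp
\begin{cases}
N^{-1/2}, & aq>2,\\
N^{-1/2}(\log N)^{1/q}, & aq=2,\\
N^{-1+1/(aq)}, & aq<2.
\end{cases}
\]

\textbf{Metrics of Unbounded Rank:} For a target $L$ that is a projection of rank $k$, the sample size derived in \cite{tatli} is of order $k^2\log k$. The class with $p=\infty$ and $\lambda=1$ contains every projection, and Theorem~\ref{thm:upper} gives
\[
\E\,\cE(\hM)\le C\alpha\sum_j\min\big\{\sigma_j,B\sqrt{\sigma_j/N}\big\}.
\]
This bound does not involve $k$. By dominated convergence it tends to zero for every bounded kernel and every item distribution. It is $O(N^{-1/2})$ whenever $\sum_j\sqrt{\sigma_j}<\infty$.

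\section{Conclusions and Future Work}
We have determined the minimax excess risk of kernelized metric learning from triplets for each spectrum and each Schatten constraint, and attained it by a convex program. The optimality is over all Lipschitz losses and all feature distributions with a given spectrum. A particular kernel, or a curved loss such as the logistic loss, may allow faster rates. We have not optimized the constants, and the optimal dependence on $\delta$ for $\delta<e^{-s_1}$ remains open.

\newpage
\appendix
\section{Proofs}\label{app:proofs}
We use five published results. In (F3)--(F5), the $\zeta_t$ are i.i.d.\ and $\mathcal F$ is a class of functions with a countable pointwise dense subclass. All our classes have this property because $\cH$ is separable.
\begin{itemize}
\item[(F1)] \emph{Lust-Piquard's noncommutative Khintchine inequality} \cite[Section 9.8]{pisier}. For fixed matrices $Y_t$ and $2\le r<\infty$,
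\[
\Big(\E\Big\|\sum_t\epsilon_tY_t\Big\|_r^r\Big)^{1/r}\le C\sqrt r\,\max\Big\{\Big\|\sum_tY_tY_t^\dagger\Big\|_{r/2},\Big\|\sum_tY_t^\dagger Y_t\Big\|_{r/2}\Big\}^{1/2}.
\]
\item[(F2)] \emph{Matrix Chernoff bound} \cite[Corollary 3.3 and Lemma 5.8]{tropp}. Let $Y$ be a sum of independent $d\times d$ matrices $0\preceq Y_t\preceq I$. For fixed symmetric $H$ and $\theta>0$,
\[
\E\tr e^{\theta(Y-H)}\le\tr e^{(e^\theta-1)\E Y-\theta H}.
\]
\item[(F3)] \emph{Symmetrization and contraction} \cite[Lemma 6.3 and Theorem 4.12]{lt}. The variable $Z=\sup_{f\in\mathcal F}|\sum_t(f(\zeta_t)-\E f)|$ satisfies $\E Z\le2\E\sup_f|\sum_t\epsilon_tf(\zeta_t)|$. Applying to each term a $1$-Lipschitz function vanishing at $0$, which may depend on $\zeta_t$, increases the last expectation by a factor of at most $2$.
\item[(F4)] \emph{Talagrand's inequality} \cite[Theorem 12.5]{blm}. If $|f|\le4$ and $\sum_t\E f(\zeta_t)^2\le v$ for all $f\in\mathcal F$, then $Z\le2\E Z+C\sqrt{vx}+Cx$ with probability at least $1-e^{-x}$.
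\item[(F5)] \emph{Self-bounding inequality} \cite[Theorem 6.12]{blm}. If $0\le f\le1$ for all $f\in\mathcal F$, then $Y=\sup_f\sum_tf(\zeta_t)$ satisfies $\log\E e^Y\le(e-1)\E Y$. Hence $Y\le2\E Y+x$ with probability at least $1-e^{-x}$.
\end{itemize}
Since $x_+^r\le(r/e)^re^x$, (F2) implies, for $1\le r<\infty$ and $u\ge0$,
\begin{equation}\label{eq:chernoff}
H\succeq\frac{e^\theta-1}{\theta}\,\E Y+uI\quad\Longrightarrow\quad \E\|(Y-H)_+\|_r\le\frac{r}{e\theta}\big(de^{-\theta u}\big)^{1/r}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:signs}}
We may work in a finite dimensional space containing the $z_t$ and the range of $\Pi$. Write $v_j=\mu_j(A)$. Let $Q_d$ project onto the orthogonal complement of the first $d$ eigenvectors of $A$. For $J\subseteq\{1,\dots,n\}$, let $X_J=\sum_{t\in J}\epsilon_tz_t\otimes z_t$.

\textbf{Step 1: One scale.} For a fixed operator $V$ of rank at most $k'$, and all $d\ge0$ and $1\le r<\infty$, we claim
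\begin{equation}\label{eq:onescale}
\big(\E\|VQ_dX_JQ_d\|_r^r\big)^{1/r}\le C\sqrt r\,\|V\|\,\big\|(\sqrt{v_{d+j}})_{j\le k'}\big\|_r .
\end{equation}
We can write $V=VV_0$ with $V_0$ a projection of rank at most $k'$, so we may assume that $V$ is a projection. The operators $Y_t=Q_dz_t\otimes Q_dz_t$ satisfy $\sum_{t\in J}Y_t^2\preceq Q_dAQ_d$. Hence $\sum_{t\in J}VY_t^2V$ has rank at most $k'$, and its $j$th eigenvalue is at most $v_{d+j}$. For $r\le2$, concavity of $T\mapsto\tr T^{r/2}$ now gives \eqref{eq:onescale}.

For $r\ge2$, note that $\sum_{t\in J}Y_tVY_t\preceq Q_dAQ_d$, and that its trace equals $\tr\sum_{t\in J}VY_t^2V\le\sum_{j\le k'}v_{d+j}$. Its eigenvalues are therefore weakly majorized by $(v_{d+1},\dots,v_{d+k'},0,\dots)$. Both terms in (F1) are thus at most $\|(v_{d+j})_{j\le k'}\|_{r/2}$, which proves \eqref{eq:onescale}.

\textbf{Step 2: The operator norm.} For $d\ge1$ we claim
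\begin{equation}\label{eq:multiscale}
\E\|X-Q_dXQ_d\|\le C\Gamma,\qquad \Gamma=\max_{j\le d}\sqrt{v_j\log(ej)} .
\end{equation}
Let $d_0=0$ and $d_i=\min\{d,\lfloor e^{2^i}\rfloor\}$ for $i\ge1$, stopping at the first $i$ with $d_i=d$. For each such $i\ge1$ we have $d_{i-1}+1\le d$ and $\log(e(d_{i-1}+1))\ge2^{i-1}$, so
\begin{equation}\label{eq:decay}
v_{d_{i-1}+1}\le2^{1-i}\Gamma^2 .
\end{equation}
Put $E_i=Q_{d_{i-1}}-Q_{d_i}$ and $T=\sum_iE_iXQ_{d_{i-1}}$. Telescoping gives
\[
X-Q_dXQ_d=T+T^\dagger-\sum_iE_iTE_i,
\]
whose norm is at most $3\|T\|$. It remains to show that $\E\|TT^\dagger\|\le C\Gamma^2$.

Write $T=\sum_t\epsilon_tF_t$ with $F_t=\sum_iE_i(z_t\otimes z_t)Q_{d_{i-1}}$. Let $J$ be a uniformly random subset of $\{1,\dots,n\}$, and let $T'=\sum_{t\in J}\epsilon_tF_t$ and $T''=T-T'$. Then
\[
TT^\dagger=\sum_tF_tF_t^\dagger+4\,\E_J\big[T'T''^\dagger\big].
\]
The triangle inequality for the norm of the block row $(F_1,\dots,F_n)$, together with \eqref{eq:decay}, gives
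\[
\Big\|\sum_tF_tF_t^\dagger\Big\|^{1/2}\le\sum_i\|E_iAE_i\|^{1/2}\le C\Gamma .
\]
Now fix $J$, so that $T'$ and $T''$ are independent. Write $T_i'=E_iT'=E_iQ_{d_{i-1}}X_JQ_{d_{i-1}}$, and define $T_i''$ in the same way. For a fixed integer $l$, the operators $T_i'T_{i+l}''^\dagger$ lie in distinct block rows and distinct block columns. Hence
\[
\|T'T''^\dagger\|\le\sum_{l\in\mathbb Z}\max_iZ_{i,l},\qquad Z_{i,l}=\|T_i'T_{i+l}''^\dagger\| .
\]
Let $l\ge0$ and $r=2^i$, so that $d_i^{1/r}\le e$. Apply \eqref{eq:onescale} and \eqref{eq:decay} twice. First condition on $T'$, and use $V=T_i'$, the projection $Q_{d_{i+l-1}}$ and the complement of $J$. Then use $V=E_i$, the projection $Q_{d_{i-1}}$ and the set $J$. In both cases $V$ has rank at most $d_i$. We obtain
\[
(\E Z_{i,l}^r)^{1/r}\le C2^{-l/2}\,\Gamma\,(\E\|T_i'\|^r)^{1/r}\le C2^{-l/2}\Gamma^2=:u_l .
\]
Consequently,
\[
\E\max_iZ_{i,l}\le2u_l+\sum_i\E\big[Z_{i,l}\mathbf 1\{Z_{i,l}>2u_l\}\big]\le2u_l+2u_l\sum_{i\ge1}2^{-2^i}\le3u_l .
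\]
Negative $l$ are handled by taking adjoints and exchanging $T'$ and $T''$. Summing over $l$ proves \eqref{eq:multiscale}.

\textbf{Step 3: The Schatten norm.} Let $\Lambda=\|(\sqrt{\beta_jv_j})_{j\le k}\|_q$ and $d=\min\{k,\lfloor e^q\rfloor\}$, with $d=k$ if $q=\infty$. We have
\[
\|\Pi X\|_q\le\|X-Q_dXQ_d\|_q+\|\Pi Q_dXQ_d\|_q .
\]
For $j\le d$ we have $\log(ej)\le2\beta_j$, so $\Gamma\le\sqrt2\Lambda$. The first operator has rank at most $2d$, and $(2d)^{1/q}\le2e$. By \eqref{eq:multiscale}, its expected $q$-norm is at most $C\Lambda$.

Suppose $k\le e^q$, so that $d=k$. The second operator has rank at most $k$, so its $q$-norm is at most $e$ times its operator norm. Then \eqref{eq:onescale} with $r=\log(ek)$ bounds its expectation by $C\sqrt{v_{k+1}\log(ek)}\le C\Lambda$.

Suppose instead $k>e^q$, and use \eqref{eq:onescale} with $r=q$. Here $\beta_j=q$ for all $j\ge d$. Thus $qv_{d+j}\le\beta_dv_d$ for $j\le d$, and $qv_{d+j}\le\beta_jv_j$ for $d<j\le k$. The expectation is at most $C(d^{1/q}\sqrt{\beta_dv_d}+\Lambda)\le C\Lambda$. \qed

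\subsection{Proof of Lemma \ref{lem:eigs}}
Use coordinates along orthonormal eigenvectors of $S$, in nonincreasing order of the eigenvalues. Almost surely every $z_t$ lies in their closed span. Split the coordinates into the head $\{1,\dots,k\}$ and the blocks
\[
J_i=\big\{j:\ ke^{r(2^i-1)}<j\le ke^{r(2^{i+1}-1)}\big\},\qquad i\ge0 .
\]
Put $\rho=\|S\|_rk^{-1/r}$, $\eta_i=e^{-(2^i-1)/2}$ and $\theta_i=2^{i-1}$. Then
\[
\sum_i\eta_i\le2,\qquad \sum_i\theta_i^{-1}=4,\qquad e^{\theta_i}\eta_i=\sqrt e,\qquad |J_i|\le ke^{4r\theta_i}.
\]
Also $\mu_j(S)\le\|S\|_rj^{-1/r}\le\rho\eta_i^2$ for $j\in J_i$.

Let $z_t^{(i)}$ be the restriction of $z_t$ to $J_i$, and define
\[
\widetilde z_t^{(i)}=\frac{z_t^{(i)}}{(\|z_t^{(i)}\|^2+\eta_i)^{1/2}},\qquad Y_i=\sum_t\widetilde z_t^{(i)}\otimes\widetilde z_t^{(i)} .
\]
These vectors have norm at most $1$, and $\E Y_i\preceq\rho\eta_iI$. Hence $\theta_i^{-1}(e^{\theta_i}-1)\E Y_i\preceq4\rho I$. With $h=4\rho+4r$, inequality \eqref{eq:chernoff} gives
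\begin{equation}\label{eq:block}
\E\|(Y_i-hI)_+\|_r\le\frac{rk^{1/r}}{e\theta_i}.
\end{equation}

The Gram matrix $G=(\langle z_t,z_{t'}\rangle)_{t,t'}$ has the same nonzero eigenvalues as $A$. Let $G_{\rm head}$ be the Gram matrix of the head coordinates, and let $G_i$ be that of the vectors $\widetilde z_t^{(i)}$. Let $D_i$ be diagonal with entries $(\|z_t^{(i)}\|^2+\eta_i)^{1/2}$. Then $\|D_i\|^2\le2$ and $\sum_iD_i^2\preceq3I$. Therefore
\[
G=G_{\rm head}+\sum_iD_iG_iD_i\preceq G_{\rm head}+3hI+\sum_iD_i(G_i-hI)_+D_i .
\]
On the head coordinates, apply \eqref{eq:chernoff} with $\theta=1$, $u=0$ and $H=2\E Y$. This gives $\E\|G_{\rm head}\|_r\le2\|S\|_r+rk^{1/r}/e$. The matrices $G_i$ and $Y_i$ have the same nonzero eigenvalues, so \eqref{eq:block} yields
\[
\E\|A\|_{(k,r)}\le2\|S\|_r+\frac{rk^{1/r}}e+3hk^{1/r}+\frac{8rk^{1/r}}e=14\|S\|_r+\Big(12+\frac9e\Big)rk^{1/r}.
\]
Both coefficients are below $16$. \qed

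\subsection{Proof of Corollary \ref{cor:worst}}
Since $\sum_js_j\le N$, we have $s_j\le N/j$. For $j\le N^2$, the ratio in the definition of $\kappa$ is at most $1+2\log N$. For $j>N^2$, its denominator is at least $\log(e+\sqrt j)\ge\max\{1,\frac12\log j\}$, so the ratio is at most $3$. Hence $\kappa\le3\log(eN)$.

Next, $\beta_js_j\le N\log(ej)/j\le N$. This gives $W\le\sqrt N$ for $q=\infty$. For $2\le q<\infty$ it gives $w_j^q\le qs_jN^{q/2-1}$, so $W\le q^{1/q}\sqrt N\le2\sqrt N$. For $q\le2$ we have $w_j^q\le2^{q/2}s_j$, so $W\le\sqrt2N^{1/q}$. Thus $\Psi\le C\max\{\sqrt N,N^{1/q}\}$.

Conversely, $s=(N,0,\dots)$ gives $W=\sqrt N$, and $N$ ones followed by zeros give $W=N^{1/q}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Put
\[
m=\#\{j:s_j\ge\beta_j\},\qquad r_0=\min\{q,4\kappa\},\qquad U=W+r_0,\qquad g(k)=\beta_kk^{1/q}.
\]
By Corollary~\ref{cor:worst}, $r_0$ is finite. Since $s$ is nonincreasing and $\beta$ is nondecreasing, $w_j=\sqrt{\beta_js_j}\ge\beta_j$ for $j\le m$, and $w_j=s_j<\beta_j$ for $j>m$. The function $g$ is nondecreasing and unbounded, with $g(1)=1$. Setting $g(0)=0$, we have
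\begin{equation}\label{eq:g}
g(2k)\le4g(k),\qquad g(m)\le4W .
\end{equation}
The first inequality follows from $\beta_{2j}\le2\beta_j$. The second follows from $W\ge(m/2)^{1/q}\beta_{\lceil m/2\rceil}$ for $m\ge1$. Let $P$ project onto the $m$ leading eigenvectors of $\Sigma$, and let $Q=I-P$.

\begin{lemma}\label{lem:combined}
Let $z_t$ be at most $N$ independent copies of $a_t$. Put $A=\sum_tz_t\otimes z_t$ and $X=\sum_t\epsilon_tz_t\otimes z_t$. Let $\Pi$ be a projection of rank at most $k$, which may depend on the $z_t$ but not on the signs. Then
\[
\E\|QAQ\|_{(k,q)}\le60(U+g(k)),\qquad \E\|\Pi X\|_q\le C(U+g(k)).
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:combined}.}
By \eqref{eq:moment}, $S=\E A$ is a multiple of $\Sigma$ and $\mu_j(S)\le s_j$. We first show that $\|QSQ\|_{r_0}\le U$. If $r_0=q$, this norm is at most $W$. Otherwise $r_0=4\kappa$. Take $j>m$ with $s_j>0$, and let $u=\log(ej)>s_j$. The definition of $\kappa$ gives $e^{u/\kappa}\le e+u/s_j\le4u/s_j$. Therefore
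\[
s_j\le4ue^{-u/\kappa}\le3\kappa e^{-u/(2\kappa)}=3\kappa(ej)^{-2/r_0}.
\]
As $\sum_j(ej)^{-2}\le1$, we get $\|QSQ\|_{r_0}\le3\kappa\le U$.

Apply Lemma~\ref{lem:eigs} to the vectors $Qz_t$, with $r=\max\{r_0,\beta_k\}\le q$. If $\beta_k=q$, then $rk^{1/r}=g(k)$. Otherwise $k^{1/r}\le e$. In both cases $rk^{1/r}\le e(U+g(k))$. Since $\|\cdot\|_{(k,q)}\le\|\cdot\|_{(k,r)}$ and $16(1+e)\le60$, the first claim follows.

For the second claim we may assume $k\ge m$, by \eqref{eq:g}. We have
\[
A\preceq2PAP+2QAQ\preceq4PSP+H,\qquad H=2(PAP-2PSP)_++2QAQ .
\]
Inequality \eqref{eq:chernoff} with $\theta=1$, $u=0$ and $r=\beta_k\le q$ gives
\[
\E\|(PAP-2PSP)_+\|_q\le\beta_kk^{1/\beta_k}/e\le g(k).
\]
Hence $\E\|H\|_{(k,q)}\le C(U+g(k))$. For $j\le k$ put $j'=\lceil j/2\rceil$. Weyl's inequality gives $\mu_j(A)\le4\mu_{j'}(PSP)+\mu_{j'}(H)$. Since $\beta_j\le2\beta_{j'}$ and $\beta_{j'}\mu_{j'}(PSP)\le w_{j'}^2$,
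\[
\sqrt{\beta_j\mu_j(A)}\le3w_{j'}+\beta_k+\mu_{j'}(H).
\]
The $\ell_q$ norm of the right side over $j\le k$ is at most $6W+g(k)+2\|H\|_{(k,q)}$. Now apply Lemma~\ref{lem:signs} conditionally on the $z_t$. \qed

We return to the theorem. For every $M\succeq0$, \eqref{eq:moment} gives
\begin{equation}\label{eq:L1}
\E|f_M(t)|\le4\tr(M\Sigma).
\end{equation}

\textbf{Step 1: A trivial regime.} Suppose $s_1<\min\{q,\kappa\}$. Then $\Psi=W+s_1$, and $w_j=s_j$ for $j>e^q$. So $\|s\|_q\le es_1+W\le e\Psi$. By \eqref{eq:L1}, every $M\in\cM$ has $|R(M)-\ell(0)|\le4\alpha\lambda\|\sigma\|_q$. Hence $\cE(M)\le8e\,\alpha\lambda B^2\Psi/N$ for all $M\in\cM$, and we are done.

From now on $s_1\ge\min\{q,\kappa\}$, so that $\Psi\ge1$ and $U\le4\Psi$. Let $x=\log(3/\delta)$ and
\[
\Omega=U+\sqrt{x\|s\|_\nu}+x .
\]
Let $k$ be the least integer with $g(k)>16(U+x)$. By \eqref{eq:g}, we have $k>2m$, $k\ge2$ and $g(k)\le4g(k-1)\le64\Omega$. Let $A$ be the operator computed from $\cS_1$, and let $S=\E A=n\Sigma/(2B^2)$. For any operator $H$ with $\|H\|_p<\infty$, H\"older's inequality gives
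\begin{equation}\label{eq:variance}
n\,\E\langle a_t,Ha_t\rangle^2\le\tr(H^\dagger HS)\le\|H\|_p^2\,\|s\|_\nu .
\end{equation}

\textbf{Step 2: Few directions are selected.} The norm $\|QAQ\|_{(k,q)}$ is the supremum of $\sum_t\langle Qa_t,HQa_t\rangle$ over $H\succeq0$ of rank at most $k$ with $\|H\|_p\le1$. By (F5) and Lemma~\ref{lem:combined}, with probability at least $1-e^{-x}$,
\[
\|QAQ\|_{(k,q)}\le120(U+g(k))+x\le128\,g(k).
\]
On this event, interlacing and $k-m\ge k/2$ give
\[
\mu_k(A)\le\mu_{k-m}(QAQ)\le2k^{-1/q}\|QAQ\|_{(k,q)}\le256\beta_k .
\]
Therefore
\begin{equation}\label{eq:selected}
\widehat m<k,\qquad \|\hQ A\hQ\|=\mu_{\widehat m+1}(A)\le256\beta_k .
\end{equation}

\textbf{Step 3: Little variance is left out.} We have
\[
\|P(A-S)\|_q=\sup_{\|H\|_p\le1}\sum_{t\in\cS_1}\big(\langle a_t,HPa_t\rangle-\E\langle a_t,HPa_t\rangle\big).
\]
By (F3) and Lemma~\ref{lem:combined}, its mean is at most $C(U+g(k))$. By (F4) and \eqref{eq:variance}, it is at most $C\Omega$ with probability at least $1-e^{-x}$. On that event, the self-adjoint operator
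\[
\Delta=(S-A)-Q(S-A)Q=P(S-A)+Q(S-A)P
\]
has $\|\Delta\|_q\le C\Omega$. Since $S$ commutes with $P$,
\[
PSP=A-QAQ+\Delta\preceq A+\Delta .
\]
Thus $\hQ PSP\hQ\preceq\hQ A\hQ+\hQ\Delta\hQ$, and the left side is positive with rank at most $m\le k$. By Weyl's inequality, its $q$-norm is at most $k^{1/q}\|\hQ A\hQ\|+\|\Delta\|_q$. Using \eqref{eq:selected} and $\|QSQ\|_q\le W$, we conclude that
\begin{equation}\label{eq:residual}
\|\hQ S\hQ\|_q\le256g(k)+\|\Delta\|_q+W\le C\Omega .
\end{equation}

\textbf{Step 4: Fitting.} Condition on a sample $\cS_1$ for which \eqref{eq:selected} and \eqref{eq:residual} hold. Let $R'(M)=\E\,\ell(y_tf_{M-\hQ M\hQ}(t))$, and let $R_n'(M)$ be the corresponding average over $\cS_2$. By \eqref{eq:L1} applied to $\hQ M\hQ$,
\begin{equation}\label{eq:bias}
\sup_{\cM}|R-R'|\le4\alpha\lambda\|\hQ\Sigma\hQ\|_q\le C\alpha\lambda B^2\Omega/n .
\end{equation}
For $M\in\cM$ put $H=(M-\hQ M\hQ)/\lambda$, so that $\|H\|_p\le2$. The function
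\[
(t,y_t)\longmapsto\frac{\ell(y_tf_{\lambda H}(t))-\ell(0)}{4\alpha\lambda B^2}
\]
is a $1$-Lipschitz function of $\langle a_t,Ha_t\rangle-\langle b_t,Hb_t\rangle$ that vanishes at $0$. It is bounded by $4$. By \eqref{eq:variance}, we can take $v=16\|s\|_\nu$ in (F4). With $X=\sum_{t\in\cS_2}\epsilon_ta_t\otimes a_t$,
\[
\Big|\sum_{t\in\cS_2}\epsilon_t\langle a_t,Ha_t\rangle\Big|=\frac1\lambda\big|\tr\big(M(X-\hQ X\hQ)\big)\big|\le2\|\hP X\|_q .
\]
The same holds with $b_t$ in place of $a_t$. As $\hP$ has rank less than $k$, Lemma~\ref{lem:combined} gives $\E\|\hP X\|_q\le C\Omega$. By (F3) and (F4), with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:noise}
\sup_{\cM}|R'-R_n'|\le C\alpha\lambda B^2\Omega/n .
\end{equation}
Since $\hM$ minimizes $R_n'$, its excess risk is at most twice the sum of \eqref{eq:bias} and \eqref{eq:noise}. The three events fail with total probability at most $\delta$. As $n\ge N/3$ and $x\le3\log(1/\delta)$, this proves \eqref{eq:upper}.

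Finally, $\nu\ge q$ and $s_j\le w_j+w_j^2$. Hence $\|s\|_\nu\le\|s\|_q\le W+W^2\le2\Psi^2$. Integrating \eqref{eq:upper} over $\delta$ and using $\Psi\ge1$ gives the bound in expectation. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Since $|f_M|\le4\lambda B^2\le\tau$ on $\cM$, the risk is $R(M)=\alpha\tau-\alpha\E[y_tf_M(t)]$. Let $(e_k)$ be the standard basis of $\ell_2$. We may assume $s_1>0$.

\textbf{The instances.} An instance is a pair of finite sequences $(\rho,\gamma)$. Here $\rho_k\ge0$, the nonincreasing rearrangement of $\rho$ is at most $s$ entrywise, and $|\gamma_k|\le1$. An item equals $Be_k$ with probability $\rho_k/(2N)$. It equals $0$ with the remaining probability $\pi_0\ge1/2$. The covariance is dominated by the second moment, so the distribution lies in $\mathcal D(\sigma)$. The label has mean $\gamma_k$ on the triplet $t_k=(0,Be_k,0)$, and mean zero on all other triplets.

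Put $\theta_k=\rho_k\gamma_k$. For $M\in\cM$ let $v_k=\langle e_k,Me_k\rangle/\lambda$. The possible vectors $v$ are exactly those with $v\ge0$ and $\|v\|_p\le1$. Since $f_M(t_k)=\lambda B^2v_k$,
\begin{equation}\label{eq:regret}
\cE(M)=\frac{\pi_0^2\alpha\lambda B^2}{2N}\reg(v)\ge\frac{\alpha\lambda B^2}{8N}\reg(v),\qquad \reg(v)=\|\theta_+\|_q-\langle\theta,v\rangle .
\end{equation}
Let $\widetilde v$ be the vector produced by the learner. Call a number $z$ \emph{forced} if there is a finite family of instances such that every learner has $\Pr(\reg(\widetilde v)\ge z)\ge1/16$ on one of them. For part (a) we must show that $c\Psi$ is forced.

\textbf{Step 1: Hidden signs.} Fix integers $D,G\ge1$ and a number $u>0$. For $i\le G$, group $i$ consists of the indices $(i-1)D<k\le iD$, and on it we set $\rho_k=s_{iD}$. Groups with $s_{iD}=0$ are omitted. Independently for each group, draw $\xi_i$ uniformly from its $2D$ signed basis vectors. Put
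\[
\omega_i=\min\{s_{iD},\sqrt{us_{iD}}\},\qquad \gamma=\sum_i\frac{\omega_i}{s_{iD}}\,\xi_i,\qquad\text{so that}\quad \theta=\sum_i\omega_i\xi_i .
\]
Then $\|\theta\|_q=\|\omega\|_q$, and by symmetry $\E\|\theta_+\|_q\ge\frac12\|\omega\|_q$. Let $\bar\xi_i=\E[\xi_i\mid\cS]$. H\"older's inequality gives
\[
\E\langle\theta,\widetilde v\rangle\le\E\big\|(\omega_i\|\bar\xi_i\|_q)_i\big\|_q .
\]
Suppose that
\begin{equation}\label{eq:posterior}
\E\big\|(\omega_i\|\bar\xi_i\|_q)_i\big\|_q\le\tfrac14\|\omega\|_q .
\end{equation}
Then $\E\reg(\widetilde v)\ge\frac14\|\omega\|_q$. Since $0\le\reg\le2\|\omega\|_q$, it follows that $\frac18\|\omega\|_q$ is forced.

To bound $\bar\xi_i$, let $\mathbb Q$ be the law of $\cS$ when $\xi_i$ is replaced by $0$ and the other groups remain random. Given $\xi_i=\pm e_k$, the density of $\cS$ with respect to $\mathbb Q$ is
\[
\Lambda_{k,\pm}=\prod_{t\in\cS}\Big(1\pm\frac{\omega_i}{s_{iD}}\,y_t\mathbf 1\{t=t_k\}\Big).
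\]
It has mean $1$, and $\E_{\mathbb Q}\Lambda_{k,\pm}^2\le(1+\omega_i^2/(Ns_{iD}))^N\le e^u$. Bayes' formula and Jensen's inequality now give
\begin{equation}\label{eq:chi}
\E\|\bar\xi_i\|_2=\frac1{2D}\,\E_{\mathbb Q}\big\|(\Lambda_{k,+}-\Lambda_{k,-})_k\big\|_2\le\sqrt{\frac{e^u-1}{D}} .
\end{equation}

\textbf{Step 2: The case $q\le2$.} Take $D=1$ and $u=\log(1+2^{-8})$. By \eqref{eq:chi},
\[
\E\|\bar\xi_i\|_q^q\le\E\|\bar\xi_i\|_2\le1/16\le4^{-q},
\]
and \eqref{eq:posterior} follows from Jensen's inequality. As $\beta_i\le2$, we have $\omega_i\ge cw_i$. Taking $G$ large shows that $cW$ is forced. Also $\min\{s_1,q\}\le2w_1$, so $\Psi\le3W$. This proves (a) for $q\le2$.

\textbf{Step 3: The term $W$ for $q>2$.} Here $\|\bar\xi_i\|_q\le\|\bar\xi_i\|_2\le1$. First take $G=1$, $D=j$ and $u=\log(1+j/16)\ge\log(ej)/32$. Then \eqref{eq:chi} gives \eqref{eq:posterior}. Hence
\begin{equation}\label{eq:single}
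c\min\big\{s_j,\sqrt{s_j\log(ej)}\big\}\quad\text{is forced for every }j .
\end{equation}
In particular, $c\|w\|_\infty$ is forced. If $q<\infty$, take also $D=\lceil e^{4q}\rceil$ and $u=q$. Then $\E\|\bar\xi_i\|_q^q\le e^{-3q/2}\le4^{-q}$, so \eqref{eq:posterior} holds again, now with $\omega_i=w_{iD}$. Taking $G$ large shows that $c\|(w_{iD})_{i\ge1}\|_q$ is forced. The sequence $(w_j)_{j\ge D}$ is nonincreasing, so
\[
W\le D^{1/q}\big(\|w\|_\infty+\|(w_{iD})_{i\ge1}\|_q\big).
\]
As $D^{1/q}\le e^5$, we conclude that $cW$ is forced.

\textbf{Step 4: The term $\kappa$ for $q>2$.} Fix $j$ with $s_j>0$, and put
\[
u=\log(ej),\qquad \rho_*=\min\Big\{s_1,\frac{u}{16\log(e+u/s_j)}\Big\}.
\]
Since $\min\{s_1,1\}\le w_1$, it is enough to show that $c\rho_*$ is forced. If $j<16$, then $\rho_*\le\min\{s_1,1\}\le w_1$. If $\rho_*\le s_j$, then $\rho_*\le\min\{s_j,\sqrt{us_j}\}$. Both cases are covered by \eqref{eq:single}.

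Otherwise draw $J$ uniformly from $\{1,\dots,j\}$. Let $\rho_J=\rho_*$, let $\rho_k=s_j$ for the other $k\le j$, and let $\gamma=e_J$. Compare this with the instance in which all $j$ entries of $\rho$ equal $s_j$ and $\gamma=0$. By the chain rule over the $3N$ items and the $N$ labels, the Kullback--Leibler divergence of the first sample law from the second is at most
\[
\frac{3\rho_*}2\log\frac{\rho_*}{s_j}+\frac{\rho_*}2\log2\le2\rho_*\log\Big(e+\frac u{s_j}\Big)\le\frac u8\le\frac{\log j}4 .
\]
This also bounds the mutual information between $J$ and $\cS$. By Fano's inequality, any guess of $J$ is correct with probability at most $(\frac14\log j+\log2)/\log j\le1/2$. As $p<2$, we have $\|\widetilde v\|_2\le1$, so at most one coordinate of $\widetilde v$ exceeds $2^{-1/2}$. Thus, with probability at least $1/2$,
\[
\reg(\widetilde v)=\rho_*(1-\widetilde v_J)\ge\rho_*/4 .
\]
This completes the proof of (a).

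\textbf{Step 5: Part (b).} Take $\rho=(s_1,\dots,s_d)$, with $s_d>0$ and $d$ so large that $\|\rho\|_\nu\ge\frac12\|s\|_\nu$. If $q\ge2$, let $\gamma$ be a positive multiple of $e_1$. If $q<2$, let $\gamma$ be a positive multiple of $(\rho_k^{(\nu-1)/2})_k$. Normalize so that $\sum_k\rho_k\gamma_k^2=\frac14\log(1/\delta)$. Since $\log(1/\delta)\le s_1$, we have $0\le\gamma_k\le\gamma_1\le1/2$. Using $\nu=q/(2-q)$ when $q<2$, we find in both cases that
\[
\|\theta\|_q=\tfrac12\sqrt{\|\rho\|_\nu\log(1/\delta)} .
\]
For every $v$, the values of $\reg(v)$ under $(\rho,\gamma)$ and under $(\rho,-\gamma)$ add up to $\|\theta\|_q$. The divergence between the two sample laws $\mathbb P_+$ and $\mathbb P_-$ satisfies
\[
\mathrm{KL}\le\frac12\sum_k\rho_k\gamma_k\log\frac{1+\gamma_k}{1-\gamma_k}\le\frac32\sum_k\rho_k\gamma_k^2\le\frac12\log(1/\delta).
\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that $\mathbb P_+(F)+\mathbb P_-(F^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $F$. Hence, on one of the two instances, $\reg(\widetilde v)\ge\frac12\|\theta\|_q$ with probability at least $\sqrt\delta/4\ge\delta$. Finally, $\log(1/\delta)\le\sqrt{\|s\|_\nu\log(1/\delta)}$. Taking the larger of this bound and the one in (a) proves (b).

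\textbf{Step 6: Part (c).} Each argument above uses a finite family of instances, supported on the first $d$ coordinates for some $d$. Replace every item $\bx$ by
\[
\bx'=\bx/\sqrt2+\varepsilon\zeta e_{d+1},
\]
where the $\zeta$ are independent and uniform on $[-1,1]$. For $0<\varepsilon^2\le\min\{\sigma_{d+1},B^2/2\}$, the new items have norm at most $B$ and covariance eigenvalues at most $\sigma_j$.

Let $M^\circ=\lambda e_{d+1}\otimes e_{d+1}$, and let $y^\circ=\operatorname{sign}f_{M^\circ}(t')$ for the new triplet $t'$. This is a uniform sign independent of $(t,y_t)$. Let the new label $y'$ equal $y^\circ$ with probability $2/3$, and $y_t$ otherwise. The condition in (c) then holds. Uniformly on $\cM$ we have $f_M(t')=\frac12f_M(t)+O(\lambda B\varepsilon)$, so
\[
\E[y'f_M(t')]=\tfrac16\E[y_tf_M(t)]+O(\lambda B\varepsilon).
\]
The new excess risk is thus one sixth of the old one, up to $O(\alpha\lambda B\varepsilon)$. The transformation does not depend on the instance, so a learner for the new family yields a learner for the old family. Taking $\varepsilon$ small proves (c). \qed

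\subsection{Proof of Proposition \ref{prop:erm}}
(a) Repeat Step 4 of the proof of Theorem~\ref{thm:upper} with $\hQ=0$ and all $N$ triplets. The term \eqref{eq:bias} vanishes. We have $X=\Pi X$, where $\Pi$ projects onto the span of the $a_t$. Lemma~\ref{lem:combined} with $k=N$ therefore gives $\E\|X\|_q\le C(W+r_0+g(N))$. By Corollary~\ref{cor:worst}, $r_0\le12\beta_N\le12g(N)$. The claim now follows from (F3) and (F4).

(b) Use the instance of Appendix~\ref{app:lower} with
\[
\rho_1=\sqrt N/128,\qquad \rho_k=1/(2N^2)\quad(2\le k\le N^3+1),\qquad \gamma=e_1,
\]
and take $s=\rho$. Then $W^2\le\rho_1+\sum_{k\ge2}\rho_k^2\le\sqrt N$, so $\Psi\le N^{1/4}+2$. Theorem~\ref{thm:upper} gives the bound for $\hM$.

Let $\Theta=4B^2\sum_{t\in\cS}y_t(a_t\otimes a_t-b_t\otimes b_t)$. Solving \eqref{P1} means maximizing $\tr(M\Theta)$ over $\cM$. If $\Theta_+\ne0$, the unique maximizer is $\lambda\Theta_+/\|\Theta_+\|_2$. With probability tending to one, the following three events occur.
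\begin{itemize}
\item At most $2\rho_1$ triplets contain $Be_1$. Their number is binomial with mean at most $3\rho_1/2$.
\item No item $Be_k$ with $k\ge2$ is drawn twice. This fails with probability at most $9/N$.
\item At least $N/64$ triplets have the form $t_k$ with $k\ge2$ and carry the label $+1$. Each triplet does so with probability at least $\frac14\cdot\frac14\cdot\frac12$.
\end{itemize}
The first event gives $\langle e_1,\Theta_+e_1\rangle\le\|\Theta e_1\|\le8B^2\rho_1=B^2\sqrt N/16$. On the other two, at least $N/64$ basis vectors are eigenvectors of $\Theta$ with eigenvalue $B^2$. Hence $\|\Theta_+\|_2\ge B^2\sqrt N/8$. The maximizer therefore has $v_1\le1/2$. By \eqref{eq:regret}, its excess risk is at least $\alpha\lambda B^2\rho_1/(16N)=2^{-11}\alpha\lambda B^2N^{-1/2}$. \qed

\section{Discussion}\label{app:discussion}
We compare Theorem~\ref{thm:upper} with what earlier techniques give in the two cases studied in \cite{tatli}.

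For $p=2$, keeping second moments in the Rademacher calculation improves the leading term of \eqref{eq:old} to $\alpha\lambda B\sqrt{\tr\Sigma/N}$. This is \eqref{eq:simple} with every minimum replaced by its second entry. Proposition~\ref{prop:erm} shows that the difference can be a factor $N^{1/4}$, and that closing it requires a different estimator.

For $p=1$, the factor $\sqrt{\log N}$ in Theorem~2 of \cite{tatli} can already be removed with their Theorem~1, because the Schatten $1$-ball lies inside the Schatten $2$-ball. The more demanding benchmark is the bound of \cite{mason} with the dimension replaced by the effective rank. Its leading term is
\[
\alpha\lambda B\sqrt{\sigma_1\log(e\|\sigma\|_1/\sigma_1)/N}.
\]
Since $\sigma_j\le\min\{\sigma_1,\|\sigma\|_1/j\}$, we have $\sigma_j\log(ej)\le\sigma_1\log(e\|\sigma\|_1/\sigma_1)$ for all $j$. Our leading term $\alpha\lambda B^2W/N$ is therefore never larger.

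It can be smaller by an unbounded factor. Take one eigenvalue $B^2/(2d)$, followed by $d^2$ eigenvalues $B^2/(2d^2)$, and let $N\ge d^2$. Then $\Psi\asymp\sqrt{N/d}$, which saves a factor $\sqrt{\log d}$. For isotropic features, on the other hand, Theorem~\ref{thm:lower} shows that the logarithm must be paid. The weights $\beta_j$ determine how much of it each spectrum requires.

\end{document}
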